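# Analyzing Composite Diffusion Operators with a Common Measure and a Product Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors observing one system give two geometries on the same set of samples. Shnitzer, Ben-Chen, Guibas, Talmon and Wu compare these geometries through a symmetric and an anti-symmetric composite diffusion operator. Their main result gives the asymptotic expansions of the two operators, the symmetry of their limits, and the support of the eigenfunctions of the anti-symmetric limit. In this paper, we give a short, self-contained proof of all three assertions. We work on one manifold with two metrics and one measure. The expansions then follow from a product rule, the symmetry is exact at every kernel scale, and the support property follows by scaling. The proof requires only a $C^4$ density and gives uniform remainders.

## 1. Introduction

When a system is recorded by several sensors, one would like to know which features the recordings share and where they disagree. Manifold learning treats this as a geometric question. Each sensor defines a distance between samples, and each distance defines a diffusion operator.

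For a single sensor, this approach leads to diffusion maps [2, 7]. For two sensors, alternating diffusion [5, 11] multiplies the two diffusion operators in order to recover the shared variables. Related products are used to detect coherent sets in dynamical systems [3]. In [8], a backward operator of one sensor is multiplied by a forward operator of the other, and the two possible products are added and subtracted. The sum $S$ describes common structure and the difference $A$ describes discrepancies. A nonlinear variant is studied in [9].

The main theorem of [8] is stated there in three parts, Propositions 3.3–3.5. Its proof quotes a kernel expansion from [2] and continues through five appendices. These substitute expansions into one another, apply Green's identity on each manifold, and differentiate the Jacobian of the map between the manifolds.

In this paper, we prove the three parts, under the same numbers, without these computations. The operators are products of simple factors whose first-order terms add. The two products defining $S$ and $A$ are adjoint to each other before any limit is taken. Finally, the two terms of the limit of $A$ cancel on any open set where the metrics agree up to the prescribed scaling.

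We also prove the kernel expansion that we need, so no result of [2] or [8] is assumed. The printed statements in [8] need three small corrections, which are listed in Remark 3.6.

## 2. Problem formulation

The setting of [8] consists of two smooth compact $d$-dimensional Riemannian manifolds without boundary, $(\mathcal M^{(\ell)},g^{(\ell)})$, $\ell=1,2$, and a smooth diffeomorphism $\phi:\mathcal M^{(1)}\to\mathcal M^{(2)}$. Samples $x\in\mathcal M^{(1)}$ have a positive probability density $\mu^{(1)}$, which we assume to be $C^4$. The density of $\phi(x)$ is denoted by $\mu^{(2)}$.

We use $\phi$ only to identify the two manifolds. Put
$$
\mathcal M=\mathcal M^{(1)},\qquad g_1=g^{(1)},\qquad g_2=\phi^*g^{(2)},\qquad \mu_1=\mu^{(1)},\qquad \mu_2=\mu^{(2)}\circ\phi .
$$
Let $V_\ell$ be the volume measure of $g_\ell$. The definition of $\mu^{(2)}$ says that the two densities describe the same probability measure:
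$$
d\nu=\mu_1\,dV_1=\mu_2\,dV_2. \tag{2.1}
$$
The map $\phi$ is an isometry from $(\mathcal M,g_2)$ onto $\mathcal M^{(2)}$. Hence an operator built from $(g_2,\mu_2)$ equals $\phi^*T^{(2)}(\phi^*)^{-1}$, where $T^{(2)}$ is the corresponding operator on $\mathcal M^{(2)}$. This rule translates every formula below into the notation of [8].

For $\alpha>0$, the common structure $\Omega_\alpha$ is the set where the differential of $\phi$ is $\alpha$ times the identity in suitable orthonormal bases. Equivalently,
$$
\Omega_\alpha=\{x\in\mathcal M:\ g_2=\alpha^2g_1\text{ at }x\}. \tag{2.2}
$$
As in [8], $\mathring\Omega_\alpha$ is its interior and $\Omega^c_\alpha=\mathcal M\setminus\mathring\Omega_\alpha$ is the region of differences.

We write $\Delta=\operatorname{div}\nabla$ and $\langle f,h\rangle=\int f\bar h\,d\nu$, and $\|f\|_m$ denotes a fixed $C^m$ norm on $\mathcal M$. Kernel scales are assumed small in all estimates. Constants, including those in $O(\cdot)$, may depend on the metrics and densities, but not on the scales, the function $f$ or the point $x$.

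## 3. Diffusion operators for two metrics

We state the product rule in Subsection 3.1, apply it to one metric in Subsection 3.2, and obtain the main results in Subsection 3.3.

### 3.1. Preliminaries – a product rule

Let $T:C^0\to C^0$ and $L:C^4\to C^2$ be linear operators depending on one or two kernel scales, and let $\delta$ be the sum of the squares of these scales. We write $T\simeq I+L$ if
$$
\begin{aligned}
&\text{(a)}\quad \|Tf\|_0\le C\|f\|_0, &&\text{(b)}\quad \|(T-I)f\|_0\le C\delta\|f\|_2,\\
&\text{(c)}\quad \|(T-I-L)f\|_0\le C\delta^2\|f\|_4,\qquad &&\text{(d)}\quad \|Lf\|_2\le C\delta\|f\|_4 .
\end{aligned}
$$
These bounds remain true when $\delta$ is increased, so a relation in one scale is also a relation in two.

**Lemma 3.1.** *If $T\simeq I+L$ and $T'\simeq I+L'$, then $TT'\simeq I+L+L'$.*

See Appendix A for the proof.

### 3.2. Single metric setting

For a metric $g$, a positive density $\mu$ and the measure $d\nu=\mu\,dV$, set
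$$
k(x,y)=\exp\Big(-\frac{d_g(x,y)^2}{\epsilon^2}\Big),\qquad D(x)=\int k(x,y)\,d\nu(y), \tag{3.1}
$$
where $d_g$ is the geodesic distance. The backward and forward operators are
$$
Pf(x)=\int\frac{k(x,y)}{D(x)}f(y)\,d\nu(y),\qquad Qf(x)=\int\frac{k(x,y)}{D(y)}f(y)\,d\nu(y). \tag{3.2}
$$
Their expansions involve the two differential operators
$$
\Sigma f=\Delta f+\frac{\nabla f\cdot\nabla\mu}{\mu}-\frac{f\Delta\mu}{2\mu},\qquad
Bf=\frac{\nabla f\cdot\nabla\mu}{\mu}+\frac{f\Delta\mu}{2\mu}. \tag{3.3}
$$

**Proposition 3.2.** *If $\mu\in C^4(\mathcal M)$, then*
$$
P\simeq I+\tfrac{\epsilon^2}{4}(\Sigma+B),\qquad Q\simeq I+\tfrac{\epsilon^2}{4}(\Sigma-B).
$$

This is proved in Appendix B, which contains the only Taylor expansion of an integrand in the paper.

### 3.3. Composite operators in a two metric setting

A subscript $\ell$ indicates that an object is built from $(g_\ell,\mu_\ell,\epsilon_\ell)$. The composite operators of [8] are
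$$
G=P_2Q_1,\qquad H=P_1Q_2,\qquad S=\tfrac12(G+H),\qquad A=\tfrac12(G-H). \tag{3.4}
$$

**Proposition 3.3 (expansions).** *For $f\in C^4(\mathcal M)$ and all sufficiently small $\epsilon_1,\epsilon_2>0$, uniformly on $\mathcal M$,*
$$
Sf=f+\tfrac{\epsilon_1^2}{4}\Sigma_1f+\tfrac{\epsilon_2^2}{4}\Sigma_2f+O\big((\epsilon_1^4+\epsilon_2^4)\|f\|_4\big), \tag{3.5}
$$
$$
Af=\tfrac{\epsilon_2^2}{4}B_2f-\tfrac{\epsilon_1^2}{4}B_1f+O\big((\epsilon_1^4+\epsilon_2^4)\|f\|_4\big). \tag{3.6}
$$

The proof, in Appendix C, assumes no relation between the two scales. Taking $\epsilon_1=\epsilon$ and $\epsilon_2=\alpha\epsilon$, we obtain the uniform limits
$$
S_\alpha f:=\lim_{\epsilon\to0}\frac{Sf-f}{\epsilon^2}=\tfrac14(\Sigma_1+\alpha^2\Sigma_2)f,\qquad
A_\alpha f:=\lim_{\epsilon\to0}\frac{Af}{\epsilon^2}=\tfrac14(\alpha^2B_2-B_1)f. \tag{3.7}
$$
When the density is smooth, both limit operators preserve $C^\infty(\mathcal M)$.

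**Proposition 3.4 (symmetry).** *For all $\epsilon_1,\epsilon_2>0$, we have $S^*=S$ and $A^*=-A$ on $L^2(\nu)$. Moreover, for $f,h\in C^4(\mathcal M)$,*
$$
\langle S_\alpha f,h\rangle=\langle f,S_\alpha h\rangle,\qquad \langle A_\alpha f,h\rangle=-\langle f,A_\alpha h\rangle. \tag{3.8}
$$

See Appendix D for the proof. The identities (3.8), for smooth $f$ and $h$, are what self-adjointness and anti-self-adjointness mean in [8].

**Proposition 3.5 (support).** *For every $f\in C^4(\mathcal M)$,*
$$
\operatorname{supp}A_\alpha f\subset\operatorname{supp}f\cap\Omega_\alpha^c. \tag{3.9}
$$
*In particular, $A_\alpha$ annihilates every such $f$ supported in $\mathring\Omega_\alpha$, and if $A_\alpha f=\lambda f$ with $\lambda\ne0$, then $\operatorname{supp}f\subset\Omega_\alpha^c$.*

See Appendix E for the proof. For a map $\phi=\mathrm{id}\times\tilde\phi$ between Riemannian products, $\Omega_1$ is the product of the first factor with the corresponding set for $\tilde\phi$. Thus Proposition 3.5 also contains the case $\alpha=1$ of [8, Corollary 6.1], which is the case worked out in [8, Appendix G].

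**Remark 3.6.** Our statements correct those printed in [8] in three places.

1. The expansions in [8] have $-\epsilon_\ell^2$ where ours have $\epsilon_\ell^2/4$, and otherwise agree with (3.5)–(3.6) term by term. For the kernel (3.1), which is the one defined in [8], our constant is forced. Indeed, on the unit circle with uniform density, $P\cos=(1-\epsilon^2/4+O(\epsilon^4))\cos$. A common nonzero factor has no effect on Propositions 3.4 and 3.5.
2. In [8], $S_\alpha$ is written as $\lim S/\epsilon^2$. Since $Sf\to f$, the identity must first be subtracted.
3. The eigenfunction statement needs $\lambda\neq0$. If $g_1=g_2$ and $\alpha=1$, then $A_\alpha=0$ while $\Omega_\alpha^c$ is empty.

## 4. Finite scale and discrete settings

This section is not used in the proofs of the results above. It shows that the support property can also be seen without any expansion.

Put $p_\ell^x=k_\ell(x,\cdot)/D_\ell(x)$. By (3.2) and (3.4), $Af(x)=\int a(x,y)f(y)\,d\nu(y)$, where
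$$
2a(x,y)=\langle p_2^x,p_1^y\rangle-\langle p_1^x,p_2^y\rangle. \tag{4.1}
$$
This expression is anti-symmetric, and it vanishes when $p_1^x=p_2^x$ and $p_1^y=p_2^y$.

**Proposition 4.1.** *Let $\epsilon_1=\epsilon$ and $\epsilon_2=\alpha\epsilon$, and let $Z\subset\mathring\Omega_\alpha$ be compact. There are $c,C>0$ such that $|a(x,y)|\le Ce^{-c/\epsilon^2}$ whenever $x\in Z$ or $y\in Z$.*

*Proof.* Call a quantity negligible if it is uniformly $O(e^{-c/\epsilon^2})$ for some $c>0$. Integration over a ball of radius $\epsilon$ gives $D_\ell\ge\epsilon^d/C$, so division by $D_\ell$ preserves negligibility. By anti-symmetry, assume $x\in Z$. Choose a compact neighborhood $Z'\subset\mathring\Omega_\alpha$ of $Z$.

The kernels $k_1$ and $k_2$ are those of the metrics $g_1$ and $\alpha^{-2}g_2$ at the same scale $\epsilon$. For some $r>0$, every path that starts in $Z'$ and has length less than $r$ in either of these metrics stays in $\mathring\Omega_\alpha$. It therefore has the same length in both. Hence $|k_1(z,\cdot)-k_2(z,\cdot)|\le e^{-r^2/\epsilon^2}$ for $z\in Z'$, and $p_1^z-p_2^z$ is negligible. By (4.1), this settles the case $y\in Z'$.

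If $y\notin Z'$, the distance from $x$ to $y$ is bounded below. The two metrics are comparable, so every point is at distance bounded below, in both metrics, from one of $x$ and $y$. Both integrands in (4.1) are then negligible. ∎

Thus $Af$ is exponentially small on $Z$ for every $f$, and on all of $\mathcal M$ when $\operatorname{supp}f\subset Z$.

Formula (4.1) also gives the discrete result [8, Proposition 4.2]. Suppose that two affinity matrices agree outside a principal $m\times m$ block, and let $\mathbf P_1,\mathbf P_2$ be their row normalizations. The $(i,j)$ entry of $\mathbf A=\mathbf P_2\mathbf P_1^T-\mathbf P_1\mathbf P_2^T$ is the right side of (4.1), with matrix rows in place of the functions $p_\ell^x$. It vanishes unless $i$ or $j$ indexes the block. The nonzero entries therefore lie in $m$ rows and $m$ columns, and $\operatorname{rank}\mathbf A\le2m$.

## 5. Other related work

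The operators and the three main assertions are due to [8], and we know of no other proof of them. The ingredients of our proof have the following precedents.

A single manifold with two metrics is the model of Talmon and Wu [11]. Froyland identifies the conjugated Laplacian with the Laplacian of the pulled-back metric, and notes that this viewpoint shortens proofs [3, Remark 3.3]. The adjointness of $P$ and $Q$ is standard [2, 7]. The matrix form of the argument in Appendix D appears in [8, Proposition 4.1], although the continuous case is treated there by integration by parts.

The expansion (B.1) below is classical. Versions appear in [2, Lemma 8] and [10], for the geodesic distance in [4], and to all orders for embedded manifolds in [6]. Our proof of it is the usual normal coordinate argument, without the evaluation of the curvature term. That first-order terms add under composition is the principle behind the Lie–Trotter and Chernoff product formulas (see the survey [1]), and Lemma 3.1 is an elementary quantitative form of it.

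Our contribution is to combine these ingredients so that the computations of [8] are no longer needed. Lemma 3.1 and the factorization (B.3) replace the nested substitutions of [8, Appendices A–C]. Those substitutions apply a Laplacian to an expansion, which calls for bounds on derivatives of its remainder, whereas the product rule never differentiates a remainder. The identity $H=G^*$ replaces [8, Appendix E] and treats $S$ and $A$ together. The scaling of $B$ replaces the Jacobian calculations of [8, Appendix F].

## Appendix A. Proof of Lemma 3.1

Bounds (a) and (d) are immediate. Bounds (b) and (c) follow from the identities
$$
TT'-I=T(T'-I)+(T-I),
$$
$$
TT'-I-L-L'=T(T'-I-L')+(T-I-L)+(T-I)L',
$$
where the last term satisfies $\|(T-I)L'f\|_0\le C\delta\|L'f\|_2\le C\delta^2\|f\|_4$. ∎

## Appendix B. Proof of Proposition 3.2

Put $t=\epsilon^2/4$ and $Kf(x)=(\pi\epsilon^2)^{-d/2}\int k(x,y)f(y)\,dV(y)$.

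*Step 1: the unnormalized kernel.* We show that, for some smooth function $\omega$,
$$
K\simeq I+t(\Delta+\omega). \tag{B.1}
$$
Fix $r>0$ smaller than the injectivity radius, and take normal coordinates $v\in\mathbb R^d$ at $x$. We use two textbook properties of these coordinates: $d_g(x,\exp_xv)=|v|$ for $|v|\le r$, and $g_{ij}(v)=\delta_{ij}+O(|v|^2)$.

Let $J_x=\sqrt{\det(g_{ij})}$. Set $F(v)=J_x(v)f(\exp_xv)$ for $|v|<r$, and $F(v)=0$ otherwise. Let $\gamma$ be the centered Gaussian measure on $\mathbb R^d$ with covariance $2tI$, whose density is $(\pi\epsilon^2)^{-d/2}e^{-|v|^2/\epsilon^2}$. Points at distance at least $r$ from $x$ contribute at most $C\epsilon^{-d}e^{-r^2/\epsilon^2}\|f\|_0$ to $Kf(x)$, so
$$
Kf(x)=\int F\,d\gamma+O(\epsilon^4\|f\|_0).
$$

For $m\in\{0,2,4\}$ and $f\in C^m$, let $F_m$ be the Taylor polynomial of $F$ at $0$ of degree $m-1$, with $F_0=0$. Then
$$
|F(v)-F_m(v)|\le C\|f\|_m|v|^m\qquad\text{for all }v\in\mathbb R^d. \tag{B.2}
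$$
For $|v|<r$ this is Taylor's theorem. The constant is uniform in $x$ because $\exp$ and $J$ are smooth on the compact bundle of closed $r$-balls. For $|v|\ge r$, it holds because $F(v)=0$ and $|v|^j\le r^{j-m}|v|^m$ for $j<m$.

Integrating (B.2) gives $Kf(x)=\int F_m\,d\gamma+O(\epsilon^m\|f\|_m)$. Monomials of odd degree integrate to zero, so for $m=0,2,4$ the integral equals, respectively,
$$
0,\qquad F(0),\qquad F(0)+t\sum_i\partial_i^2F(0).
$$
Since $g_{ij}(v)=\delta_{ij}+O(|v|^2)$, we have $J_x(0)=1$, $\nabla J_x(0)=0$ and $\Delta f(x)=\sum_i\partial_i^2(f\circ\exp_x)(0)$. Therefore
$$
F(0)=f(x),\qquad \sum_i\partial_i^2F(0)=\Delta f(x)+\omega(x)f(x),
$$
where $\omega(x)=\sum_i\partial_i^2J_x(0)$ is smooth in $x$. This proves bounds (a)–(c) for (B.1), and (d) is clear.

*Step 2: normalization.* Let functions act as multiplication operators, and put $w=\mu/K(\mu)$. By (3.2),
$$
P=w\circ(\mu^{-1}\circ K\circ\mu),\qquad Q=K\circ w. \tag{B.3}
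$$
Applying (B.1) to $\mu$ gives $1/w=1+tu+O(t^2)$ uniformly, where $u=(\Delta\mu)/\mu+\omega\in C^2$. Hence $w=1-tu+O(t^2)$ uniformly, and so $w\simeq I-tu$. Multiplication by $\mu^{\pm1}$ is bounded on $C^0$, $C^2$ and $C^4$, so (B.1) also gives
$$
\mu^{-1}\circ K\circ\mu\simeq I+t(\mu^{-1}\circ\Delta\circ\mu+\omega).
$$
When Lemma 3.1 is applied to (B.3), the function $\omega$ cancels:
$$
P\simeq I+t\Big(\mu^{-1}\circ\Delta\circ\mu-\frac{\Delta\mu}{\mu}\Big),\qquad Q\simeq I+t\Big(\Delta-\frac{\Delta\mu}{\mu}\Big).
$$
Since $\Delta(\mu f)=\mu\Delta f+2\nabla f\cdot\nabla\mu+f\Delta\mu$, the operators in parentheses are $\Sigma+B$ and $\Sigma-B$. ∎

## Appendix C. Proof of Proposition 3.3

By Proposition 3.2 and Lemma 3.1, with $\delta=\epsilon_1^2+\epsilon_2^2$,
$$
G\simeq I+\tfrac{\epsilon_1^2}{4}(\Sigma_1-B_1)+\tfrac{\epsilon_2^2}{4}(\Sigma_2+B_2),\qquad
H\simeq I+\tfrac{\epsilon_1^2}{4}(\Sigma_1+B_1)+\tfrac{\epsilon_2^2}{4}(\Sigma_2-B_2).
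$$
Take half the sum and half the difference in bound (c), and use $\delta^2\le2(\epsilon_1^4+\epsilon_2^4)$. ∎

## Appendix D. Proof of Proposition 3.4

The two kernels in (3.2) are real, continuous, and transposes of each other. By (2.1), the measure is the same for $\ell=1,2$. Thus $Q_\ell=P_\ell^*$ in the single space $L^2(\nu)$, and
$$
G^*=(P_2P_1^*)^*=P_1P_2^*=H.
$$
Hence $S^*=S$ and $A^*=-A$. The identities (3.8) therefore hold for $(S-I)/\epsilon^2$ and $A/\epsilon^2$, and they pass to the uniform limits (3.7). ∎

## Appendix E. Proof of Proposition 3.5

By (3.3), $B$ is a local operator. It is unchanged when $\mu$ is multiplied by a constant. It is divided by $\alpha^2$ when $g$ is multiplied by $\alpha^2$, because both $\nabla f\cdot\nabla\mu$ and $\Delta\mu$ are.

On the open set $\mathring\Omega_\alpha$ we have $g_2=\alpha^2g_1$, and so $\mu_2=\alpha^{-d}\mu_1$ by (2.1). Therefore $\alpha^2B_2f=B_1f$ there, and $A_\alpha f$ vanishes on $\mathring\Omega_\alpha$ by (3.7). By locality it also vanishes outside $\operatorname{supp}f$. This proves (3.9).

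If $\operatorname{supp}f\subset\mathring\Omega_\alpha$, the right side of (3.9) is empty, so $A_\alpha f=0$. If $A_\alpha f=\lambda f$ with $\lambda\ne0$, then $\operatorname{supp}f=\operatorname{supp}A_\alpha f\subset\Omega_\alpha^c$. ∎
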